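\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\pr{\textnormal{pr}}
\def\E{\mathcal{E}}
\def\Z{\mathcal{Z}}

\title{\bf Identifying Posterior Effects of Causes on a Continuous Outcome by One Product Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For several binary causes and a continuous outcome, \citet{luo2024} identified the posterior total, natural direct and natural indirect effects under sequential ignorability, monotonicity and perfect positive rank. We give a short proof of their theorem. Monotonicity makes a factual event and its counterfactual version nested, so their intersection is one of the two. A single product identity then gives both the law of the counterfactual causes and their independence from the outcome error, in all cases at once. The proof needs less than independent errors. We also show that ignorability must be understood across worlds: under a single-world reading, the theorem holds for the last two causes, by the same proof, and fails for every earlier cause. Two artificial examples clarify the role of this assumption.
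\end{abstract}

\section{Introduction}

Attribution analysis asks how much of an observed outcome is due to a given cause. Consider a sedentary patient with heart disease and high blood pressure. To infer the blood pressure this patient would have had with exercise, we need the chance that the heart disease would have remained, and the blood pressure with and without it. We must also justify multiplying these quantities after conditioning on the patient's record.

For binary outcomes, \citet{pearl1999} and \citet{tian2000} used monotonicity to identify probabilities of causation. \citet{lu2023} introduced posterior causal effects for multiple causes. \citet{zhao2023} treated joint interventions by expanding a counterfactual probability one cause at a time, and \citet{maiti2025} developed general rules for reducing counterfactual events under monotonicity. For continuous outcomes, the main theorem of \citet[Theorem 1]{luo2024} identifies the posterior total, direct and indirect effects. It has three components: a counterfactual mapping for the outcome, two product formulas for the counterfactual causes, and four equations that combine them.

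The shortest related argument we know is due to \citet[Theorem 1 and Section 3.1]{zhou2026}, who study finite models with independent errors. They collect all potential outcomes of each variable in a response vector and show that these vectors remain independent given a complete record. They then express counterfactual means through local posterior distributions, which they evaluate case by case under monotonicity.

In this paper, we apply monotonicity before conditioning. Each variable then contributes just one potential outcome, and posterior independence and the posterior probabilities are read from the same equation, \eqref{eq:key} below. No distribution of a response vector is needed, nor any separate calculation for the direction of the intervention or the observed value of a cause. The argument applies even when the response vectors are dependent given the record.

The ingredients are not new. The use of nested events goes back to the work on monotonicity cited above, and the idea that a complete record preserves independence appears in \citet{zhou2026}. For the outcome we use classical quantile matching \citep{doksum1974,heckman1997,vuong2017}. Our contributions are the shorter argument and the account of which independence it requires. Our comparison with \citet{luo2024} rests on their main text, as we have not seen their supplement. Complete proofs are in the supplementary material at the end of this paper; Section S1 proves the main theorem and invokes no result from the cited work.

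\section{Notation and definitions}

Let $X=(X_1,\ldots,X_p)$ be binary causes in causal order, and let $Y$ be a real outcome. For $w\in\{0,1\}^p$, let $X_s(w)$ be the potential outcome of $X_s$ when its predecessors are set to $w_{1:s-1}$. It does not depend on the other coordinates of $w$. Write $Y_w=m(w,\epsilon)$ for the potential outcome of $Y$. This is no restriction until Assumption \ref{a:rank} is imposed, since $\epsilon$ may be the vector of all the $Y_w$. So that all quantities are defined, we take $\pr(X=w)>0$ and $E|Y_w|<\infty$ for every $w$.

Fix a cause $X_k$ and evidence $(X=x,\E)$ of positive probability, where $\E$ is an event determined by $Y$. Write $x=(a_k,x_k,d_k)$ and $D_k=(X_{k+1},\ldots,X_p)$. For $b\in\{0,1\}$, let
\[
Z=\bigl(a_k,\,b,\,D_k(a_k,b)\bigr)
\]
be the vector of causes when the first $k$ are set to $(a_k,b)$. The usual consistency and composition rules give $Y=Y_X$, $X_s=X_s(X)$ for all $s$, and $Z_s=X_s(Z)$ for $s>k$. These recursions have unique solutions, so for any $j\le p$, any $w$, and any $z$ beginning with $(a_k,b)$,
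\begin{equation}\label{eq:cons}
\{X_{1:j}=w_{1:j}\}=\bigcap_{s\le j}\{X_s(w)=w_s\},\qquad
\{Z=z\}=\bigcap_{s>k}\{X_s(z)=z_s\}.
\end{equation}

Let $z^c$ denote $z$ with its $k$th coordinate set to $c\in\{0,1\}$. On $\{X=x\}$, the nested potential outcome $Y_{X_k=c,\,D_k(a_k,b)}$ is $Y_{Z^c}$, and it equals $Y_{X_k=b}$ when $c=b$. Put
\[
\mu(c,b)=E\{Y_{X_k=c,\,D_k(a_k,b)}\mid x,\E\}.
\]
The \emph{posterior natural direct effect}, \emph{posterior natural indirect effect} and \emph{posterior total causal effect} of $X_k$ are
\begin{gather*}
\mathrm{PostNDE}=\mu(1,0)-\mu(0,0),\qquad
\mathrm{PostNIE}=\mu(1,1)-\mu(1,0),\\
\mathrm{PostTCE}=\mu(1,1)-\mu(0,0).
\end{gather*}

\section{Identifiability of the posterior effects and required assumptions}

\subsection{Assumptions}

\begin{assumption}[Sequential ignorability]\label{a:ign}
For any $w^1,\ldots,w^p\in\{0,1\}^p$, the variables $X_1(w^1),\ldots,X_p(w^p),\epsilon$ are mutually independent.
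\end{assumption}

\citet{luo2024} state ignorability as two conditions:
\begin{itemize}
\item[(a)] each $X_s(w)$ is independent of $X_{1:s-1}$, and each $Y_w$ is independent of $X$;
\item[(b)] for each $w$, the variables $X_1(w),\ldots,X_p(w),Y_w$ are mutually independent.
\end{itemize}
In the accompanying discussion they take these conditions to give mutually independent structural errors. That reading implies Assumption \ref{a:ign}, and Example 2 shows that it is strictly stronger. Read literally, however, (b) concerns only one world $w$ at a time. Proposition \ref{p:single} settles what holds under this literal reading.

\begin{assumption}[Monotonicity]\label{a:mon}
If $w\preceq w'$ coordinatewise, then $X_s(w)\le X_s(w')$ for every $s$.
\end{assumption}

\begin{assumption}[Perfect positive rank]\label{a:rank}
The error $\epsilon$ is scalar, and $m(w,\cdot)$ is strictly increasing for every $w$.
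\end{assumption}

These are the other two assumptions of \citet{luo2024}, except that we do not need $m(w,\cdot)$ to be continuous. Assumption \ref{a:rank} enters their theorem through their Lemma 1.

\subsection{Identification equations}

From the observed distribution, define
\[
\pi_s(w)=\pr(X_s=x_s\mid X_{1:s-1}=w_{1:s-1}),\qquad
F_w(t)=\pr(Y\le t\mid X=w),
\]
and $F_w^{-1}(u)=\inf\{t:F_w(t)\ge u\}$. Let $\Z$ be the set of vectors $z$ that begin with $(a_k,b)$ and satisfy $z\preceq x$ if $b\le x_k$, and $z\succeq x$ if $b\ge x_k$. For $z\in\Z$, put
\[
r_s(z)=\min\Bigl\{1,\frac{\pi_s(z)}{\pi_s(x)}\Bigr\},\qquad
q(z)=\prod_{s>k:\ z_s=x_s}r_s(z)\prod_{s>k:\ z_s\ne x_s}\{1-r_s(z)\}.
\]

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:ign} and \ref{a:mon}, the following hold for all $b,c\in\{0,1\}$.
\begin{itemize}
\item[(i)] Given $X=x$, the vector $Z$ lies in $\Z$, is independent of $\epsilon$, and satisfies $\pr(Z=z\mid x)=q(z)$ for $z\in\Z$.
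\item[(ii)] The nested means satisfy
\begin{equation}\label{eq:mix}
\mu(c,b)=\sum_{z\in\Z}q(z)\,E(Y_{z^c}\mid x,\E).
\end{equation}
\item[(iii)] If Assumption \ref{a:rank} also holds, then $Y_w=F_w^{-1}\{F_x(Y)\}$ almost surely on $\{X=x\}$, for every $w$. Hence $\mathrm{PostNDE}$, $\mathrm{PostNIE}$ and $\mathrm{PostTCE}$ are identified by
\begin{equation}\label{eq:id}
\mu(c,b)=\sum_{z\in\Z}q(z)\,E\bigl[F_{z^c}^{-1}\{F_x(Y)\}\mid x,\E\bigr].
\end{equation}
\end{itemize}
\end{theorem}

In words, each later cause in turn keeps its observed value with probability $r_s$ and switches otherwise, while the outcome keeps its rank.

Theorem \ref{t:main} contains all four equations in Theorem 1 of \citet{luo2024}. When $b=x_k$, we have $\Z=\{x\}$ and $q(x)=1$, which gives the first equation in each of their two cases. When $b\ne x_k$, \eqref{eq:mix} is the second equation, and $q$ agrees with the products in their Lemma 2. Indeed, by monotonicity a coordinate with $x_s=b$ has $z_s=x_s$ and $r_s=1$, so it contributes the factor $1$. A coordinate with $x_s=x_k$ has $r_s=\pi_s(z)/\pi_s(x)$, which is their $R_{0s}$ if $x_k=1$ and their $R_{1s}$ if $x_k=0$.

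\begin{proposition}\label{p:single}
Keep Assumptions \ref{a:mon} and \ref{a:rank}, and replace Assumption \ref{a:ign} by the literal conditions (a) and (b). If $k\ge p-1$, Theorem \ref{t:main} still holds. If $k\le p-2$, then $\mathrm{PostTCE}$ is not identifiable in general.
\end{proposition}

Thus our proof covers the whole theorem under independent errors. Under the literal reading, it covers every pair $(k,p)$ for which the theorem is true.

\subsection{Identification equations under causal networks}

\begin{corollary}\label{c:dag}
Suppose Assumptions \ref{a:ign}--\ref{a:rank} hold, and each $X_s(w)$ and $Y_w$ depends on $w$ only through the parents of that variable in a directed acyclic graph. Then $\pi_s$ may be computed by conditioning only on the parents of $X_s$. In $F_w$ and in the expectations on the right of \eqref{eq:id}, conditioning on $X$ may be replaced by conditioning on the parents of $Y$.
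\end{corollary}

\section{Estimation}

For completeness, we also treat the limit theorem of \citet[Theorem 2]{luo2024}; it plays no part in identification. We assume directly the property that they draw from their regularity conditions.

\begin{assumption}\label{a:reg}
Each $F_w$ is supported on a compact interval $I_w$, on which it has a continuous positive density $g_w$.
\end{assumption}

Fix $w\ne x$ and let $\phi=F_w^{-1}\circ F_x$, with the inverse taken in $I_w$. From $n$ independent observations of $(X,Y)$, let $\hat F_w$ be the empirical distribution function of the $n_w$ outcomes with $X=w$, and define $\hat F_x$ likewise. Let $\hat\phi(y)$ minimize
\begin{equation}\label{eq:obj}
\{1-2\hat F_x(y)\}\,t+\int|u-t|\,d\hat F_w(u)
\end{equation}
over $t\in I_w$. \citet{luo2024} print a minus sign before the second term, but their first-order condition requires the plus sign.

\begin{theorem}\label{t:est}
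Under Assumption \ref{a:reg}, $\sup_{y\in I_x}|\hat\phi(y)-\phi(y)|=O_p(n^{-1/2})$. Moreover, $\sqrt n\,g_w(\phi)(\hat\phi-\phi)$ converges weakly, in the supremum norm on $I_x$, to a centered Gaussian process whose covariance at $y\le y'$ is
\[
F_x(y)\{1-F_x(y')\}\Bigl\{\frac1{\pr(X=x)}+\frac1{\pr(X=w)}\Bigr\}.
\]
\end{theorem}

This is their covariance kernel, because $F_w\circ\phi=F_x$. The estimator is an empirical quantile matching, so the limit is essentially that of \citet{doksum1974}.

\section{Examples}

\subsection{Example 1: Single-world independence is not sufficient}

The distinction between single-world independence and independent errors is well known \citep{richardson2013}. \citet{nabi2026} note, in a mediation problem, that monotonicity does not replace cross-world restrictions. Here we show that the same is true for posterior total effects.

Let $p=3$, $k=1$ and $|\theta|<1$. Let $T_2,T_3$ take values in $\{0,1,2\}$, with
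\[
\pr(X_1=a,T_2=i,T_3=j)=\frac{1+\theta a\alpha_i\beta_j}{18},
\]
where $(\alpha_0,\alpha_1,\alpha_2)=(0,-1,1)$ and $(\beta_0,\beta_1,\beta_2)=(-1,1,0)$. Let $\epsilon$ be uniform on $(0,1)$ and independent of $(X_1,T_2,T_3)$. Set
\[
X_s(w)=\mathbb I(T_s+w_1\ge2)\quad(s=2,3),\qquad Y_w=w_2+\epsilon.
\]
Assumptions \ref{a:mon} and \ref{a:rank} hold. Since $\alpha$ sums to zero on each of $\{0\}$ and $\{1,2\}$, and $\beta$ sums to zero on each of $\{0,1\}$ and $\{2\}$, each of the triples
\[
\bigl(X_1,\mathbb I(T_2\ge1),T_3\bigr),\qquad \bigl(X_1,T_2,\mathbb I(T_3=2)\bigr)
\]
has the same product law as at $\theta=0$. The first triple gives (b) when $w_1=1$, and the second gives (b) when $w_1=0$. They also show that the law of $(X,Y)$ does not depend on $\theta$, and that every value of $X$ has positive probability.

Condition (a) holds too. The second triple shows that $T_2$ is independent of $X_1$. The variable $T_3$ is uniform given $(X_1,X_2)$, by the first triple when $X_1=1$, and because the term in $\theta$ vanishes when $X_1=0$. Finally, $\epsilon$ is independent of $X$.

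Now $Y_{X_1=1}-Y_{X_1=0}=\mathbb I(T_2=1)$. For $x=(1,1,1)$ and any admissible $\E$,
\[
\mathrm{PostTCE}=\pr(T_2=1\mid X_1=1,T_2\ge1,T_3\ge1)=\frac{2-\theta}{4}.
\]
The effect varies with $\theta$ while the observed law stays fixed.

\subsection{Example 2: Independent errors are not necessary}

Let $X_1,X_2,C,V$ be fair binary variables and let $\epsilon$ be uniform on $(0,1)$, all independent. Put $X_2(w)=X_2$ and $Y_w=w_3+\epsilon$. If $C=0$, let $X_3(w)=V$ for every $w$. If $C=1$, let
\[
X_3(0,0)=0,\quad X_3(0,1)=V,\quad X_3(1,0)=|V-\mathbb I(\epsilon>1/2)|,\quad X_3(1,1)=1.
\]
Each single $X_3(w)$ is nondegenerate and independent of $(X_1,X_2,\epsilon)$, and Assumptions \ref{a:ign}--\ref{a:rank} hold. However, the event $X_3(0,1)\ne X_3(1,0)$ forces $\epsilon>1/2$, and it has positive probability both before and after conditioning on $X=(1,1,1)$. The response vectors of $X_3$ and $Y$ are therefore dependent under both laws, yet Theorem \ref{t:main} applies.

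\section{Discussion}

Monotonicity reduces two potential outcomes of a cause to one, and perfect positive rank does the same for the outcome. After this reduction, identification needs independence only among one potential outcome per variable. These potential outcomes may belong to different worlds, and Example 1 shows that this part of Assumption \ref{a:ign} cannot simply be omitted. We have not determined sharp bounds on the posterior effects under single-world independence when $k\le p-2$.

\section*{Supplementary material}

\subsection*{S1\quad Proof of Theorem \ref{t:main}}

By \eqref{eq:cons} and Assumption \ref{a:ign}, $X_s(w)$ is independent of $\{X_{1:s-1}=w_{1:s-1}\}$, and $\epsilon$ is independent of $\{X=w\}$. Hence
\begin{equation}\label{eq:marg}
\pi_s(w)=\pr\{X_s(w)=x_s\},\qquad F_w(t)=\pr(Y_w\le t).
\end{equation}

(i) On $\{X=x\}$ we have $Z_s=X_s(Z)$ and $x_s=X_s(x)$ for $s>k$. Monotonicity therefore passes the order between $b$ and $x_k$ to each later coordinate in turn, so $Z\in\Z$.

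Fix $z\in\Z$, and let
\[
O_s=\{X_s(x)=x_s\},\qquad K_s=\{X_s(z)=x_s\},
\]
so that $\{X=x\}=\bigcap_{s\le p}O_s$. Since $z$ and $x$ are comparable and the causes are binary, monotonicity makes $O_s$ and $K_s$ nested. Thus $O_s\cap K_s$ is the smaller of the two, an event involving a single potential outcome of $X_s$. For every $S\subseteq\{k+1,\ldots,p\}$ and every event $H$ determined by $\epsilon$, Assumption \ref{a:ign} now gives
\begin{equation}\label{eq:key}
\pr\Bigl(H\cap\bigcap_{s\in S}K_s\Bigm| x\Bigr)
=\frac{\pr(H)\prod_{s\notin S}\pr(O_s)\prod_{s\in S}\pr(O_s\cap K_s)}{\prod_{s\le p}\pr(O_s)}
=\pr(H)\prod_{s\in S}r_s(z).
\end{equation}
This says that, given $X=x$, the error $\epsilon$ and the events $K_{k+1},\ldots,K_p$ are mutually independent, and that $K_s$ has probability $r_s(z)$. By \eqref{eq:cons}, $Z=z$ means that, among $s>k$, the event $K_s$ occurs exactly when $z_s=x_s$. Given $X=x$, the event $\{Z=z\}$ therefore has probability $q(z)$ and is independent of $\epsilon$.

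(ii) On $\{X=x\}$, both $\E$ and $Y_{z^c}$ are determined by $\epsilon$. By (i),
\[
E\{\mathbb I(Z=z)\,Y_{z^c}\mid x,\E\}=q(z)\,E(Y_{z^c}\mid x,\E).
\]
Summing over $z\in\Z$ gives \eqref{eq:mix}.

(iii) By \eqref{eq:marg} and Assumption \ref{a:rank}, $F_w\{m(w,e)\}=\pr(\epsilon\le e)$ for every $w$, so $F_w(Y_w)=F_x(Y_x)$. Also $F_w^{-1}\{F_w(Y_w)\}=Y_w$ almost surely: this can fail only if $Y_w$ lies in $\{y>t:F_w(y)=F_w(t)\}$ for some rational $t$, and each such interval has no mass. Since $Y_x=Y$ on $\{X=x\}$, we obtain $Y_w=F_w^{-1}\{F_x(Y)\}$ there. Substitution in \eqref{eq:mix} gives \eqref{eq:id}. \qed

\subsection*{S2\quad Proof of Proposition \ref{p:single}}

Under Assumption \ref{a:rank}, $\{\epsilon\le e\}=\{Y_w\le m(w,e)\}$, so $\epsilon$ and $Y_w$ determine the same events. Condition (b) is thus Assumption \ref{a:ign} restricted to $w^1=\cdots=w^p$. Section S1 goes beyond this case only in the numerator of \eqref{eq:key}. There $X_s(x)=X_s(z)$ for $s\le k$. If $k\ge p-1$, at most one index exceeds $k$, so the potential outcomes involved can be taken all at $x$ or all at $z$, and the proof applies unchanged.

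If $k\le p-2$, place the three causes of Example 1 in positions $k,k+1,k+2$, and fill the other positions with independent fair binary variables that have no causes and no effects. \qed

\subsection*{S3\quad Proof of Corollary \ref{c:dag}}

By \eqref{eq:marg}, the conditional law of each variable given its predecessors is the same for all histories that agree on its parents. It therefore equals the conditional law given the parents alone. This covers $\pi_s$ and $F_w$. It also covers the expectations in \eqref{eq:id}, which integrate fixed functions of $Y$ against the law $F_x$ conditioned on $\E$. \qed

\subsection*{S4\quad Proof of Theorem \ref{t:est}}

We use Donsker's theorem \citep[Theorem 19.3]{vaart1998}: for an independent sample of size $N$ from $F$, the process $\sqrt N(\hat F-F)$ converges weakly in the supremum norm to $B\circ F$, where $B$ is a Brownian bridge. Put $G_v=\sqrt n(\hat F_v-F_v)$ for $v\in\{x,w\}$. Given the observed causes, the two groups are independent samples, and $n_v/n\to\pr(X=v)$ almost surely. Hence the $G_v$ converge jointly to $(B_v\circ F_v)/\pr(X=v)^{1/2}$, with independent bridges $B_x$ and $B_w$. The limits have continuous paths, so each $G_v$ is uniformly bounded in probability and asymptotically equicontinuous.

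The left and right derivatives of \eqref{eq:obj} are $2\{\hat F_w(t-)-\hat F_x(y)\}$ and $2\{\hat F_w(t)-\hat F_x(y)\}$. Since $\hat F_w$ has all its mass in $I_w$, every minimizer $t$ satisfies $\hat F_w(t-)\le\hat F_x(y)\le\hat F_w(t)$, even at an endpoint. There are almost surely no ties, so $|\hat F_w\{\hat\phi(y)\}-\hat F_x(y)|\le1/n_w$. By the mean value theorem and $F_w\circ\phi=F_x$,
\[
g_w(\xi_y)\sqrt n\,\{\hat\phi(y)-\phi(y)\}=G_x(y)-G_w\{\hat\phi(y)\}+O_p(n^{-1/2})
\]
uniformly in $y$, with $\xi_y$ between $\hat\phi(y)$ and $\phi(y)$. As $g_w$ is bounded away from zero, this gives the uniform rate. Uniform continuity of $g_w$ and asymptotic equicontinuity of $G_w$ then let us replace $\xi_y$ on the left, and $\hat\phi(y)$ on the right, by $\phi(y)$, with a uniform error $o_p(1)$. The limit is
\[
\frac{B_x\{F_x(y)\}}{\pr(X=x)^{1/2}}-\frac{B_w\{F_x(y)\}}{\pr(X=w)^{1/2}},
\]
which has the stated covariance. \qed

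\end{document}
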